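\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Seff}{S_{\mathrm{eff}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{A short proof that Cox's exact estimator is efficient in the presence of ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cox's exact partial likelihood accommodates tied failure times. \citet{baer2026} showed that its maximizer is semiparametrically efficient when the failure distribution has finitely many mass points. His proof relies on the asymptotic theory of rejective sampling, which in turn rests on a high-order local central limit theorem. We give a short proof that needs neither. An algebraic identity shows that, for every data set and every coefficient value, the exact score at a tied time equals a logistic regression score up to the contribution of one individual. The law of large numbers and concavity do the rest. The proof assumes only that the covariates have finite variance and that the efficient information is invertible, and it allows infinitely many mass points. We also verify the efficiency bound directly.
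\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a right-censored failure time is regressed on baseline covariates, and that several individuals may fail at once. \citet{cox1972} proposed a model for such data, with proportional hazards where the failure distribution is continuous and proportional odds at its mass points. He estimated the coefficient by conditioning on the number of failures at each time, which gives the exact partial likelihood.

Without ties, the estimator is consistent and asymptotically normal \citep{tsiatis1981,andersen1982} and efficient \citep{begun1983}. Concavity of the log partial likelihood was used by \citet{andersen1982} for consistency and by \citet{hjort1993} for a short proof of asymptotic normality. With ties, \citet{baer2026} found the efficient influence function for an arbitrary failure distribution. His main result, Theorem~3 there, is that the exact estimator is consistent and has this influence function, under technical conditions and the assumption that there are finitely many mass points.

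The difficulty is at the mass points. There a positive fraction of the risk set fails, and conditioning on the number of failures makes the individuals dependent: the failures form a rejective sample in the sense of \citet{hajek1964}. Baer handles this with the results of \citet{arratia2005}. Those authors develop a high-order local central limit theorem, use it to expand the inclusion probabilities, and deduce decay rates for the pairwise and triple correlations. These rates control the second and third derivatives of the conditional log likelihood.

Some more elementary results are known for a single risk set. \citet{ruetz2022} bound the ratio of an inclusion probability to its logistic approximation in finite samples. Most recently, \citet{he2027} bound the information lost by conditioning on the number of events, through a short argument with pairs of individuals. Their bound controls the conditional score at the true coefficient, in mean square. To analyze the estimator, one also needs the score at nearby coefficients.

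This work has two contributions. First, we prove Baer's theorem with a single identity, Lemma~\ref{lem:key}, in place of the theory of \citet{arratia2005}. The identity holds for all data and all coefficients, so at a mass point we only ever differentiate the log likelihood once, and no correlations or local limit theorems arise. Second, the proof removes the side conditions, including the finiteness of the set of mass points. Section~\ref{sec:back} sets out the model and the estimator, Section~\ref{sec:bound} gives the efficiency bound, and Section~\ref{sec:est} states the main theorem and the two results behind it. All proofs are in the appendices. The main proof is Appendix~\ref{app:est}, which can be read independently of Appendix~\ref{app:bound}.

\section{Background}
\label{sec:back}

This section recalls the observed-data formulation of \citet{baer2026}. We write $N$, $\Lambda$ and $M$ for his $N_T$, $\Lambda_T^\sharp$ and $M_T^\sharp$.

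\subsection{The Cox model}

An observation consists of covariates $L\in\R^p$, a time at risk $X\in(0,\tau]$ and a failure indicator $\Delta$, with joint distribution $\P$. Put
\[
N(t):=I(X\le t,\Delta=1),\qquad Y(t):=I(X\ge t),\qquad
\d\Lambda(t;L):=\frac{\d\E\{N(t)\mid L\}}{\E\{Y(t)\mid L\}}.
\]
Time ranges over $\T:=\{t>0:\P(X\ge t)>0\}$, and $\delta F(t):=F(t)-F(t-)$ denotes a jump.

\begin{defn}
The Cox model $\M$ consists of the distributions $\P$ with $\E|L|^2<\infty$ such that, for some $\beta_0\in\R^p$ and some measure $A$ that is finite on $(0,t]$ for each $t\in\T$,
\[
\frac{\d\Lambda(t;L)}{1-\delta\Lambda(t;L)}=e^{\beta_0^\top L}\,\d A(t)
\]
almost surely on $\{t:\P(X\ge t\mid L)>0\}$.
\end{defn}

In Baer's notation $\d A=\d\Lambda(\cdot;0)/\{1-\delta\Lambda(\cdot;0)\}$. Solving for the hazard gives
\begin{equation}
\d\Lambda(t;l)=\frac{e^{\beta_0^\top l}\,\d A(t)}{1+e^{\beta_0^\top l}\,\delta A(t)},
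\label{eq:hazard}
\end{equation}
which we take as the version of $\Lambda$ for all $t$ and $l$. The mass points form the countable set $\J:=\{t\in\T:\delta A(t)>0\}$. Almost surely, independent observations have no tied failures outside $\J$.

Define
\[
M(t):=N(t)-\int_{(0,t]}Y\,\d\Lambda(\cdot;L),\qquad
v(t):=Y(t)\,e^{\beta_0^\top L}\{1-\delta\Lambda(t;L)\}^2 .
\]
The martingale $M$ has predictable variation $\int Y(1-\delta\Lambda)\,\d\Lambda=\int v\,\d A$. Since $v\,\d A\le Y\,\d\Lambda$,
\begin{equation}
\int \E\{v(1+|L|^2)\}\,\d A\le \E\{\Delta(1+|L|^2)\}<\infty .
\label{eq:finite}
\end{equation}

\begin{exmp}[Continuous]
\label{ex:cont}
Outside $\J$ we have $v=Ye^{\beta_0^\top L}$ and $Y\,\d\Lambda=v\,\d A$.
\end{exmp}

\begin{exmp}[Discrete]
\label{ex:disc}
Let $\sigma(x):=e^x/(1+e^x)$. An individual at risk at $t\in\J$ fails there with probability $\sigma(\gamma)$, where $\gamma:=\log\delta A(t)+\beta_0^\top L$. The conditional variance of $\delta N(t)$ is
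$u:=Y(t)\sigma'(\gamma)=v(t)\,\delta A(t)$.
\end{exmp}

\subsection{Estimator review}

Take $n$ independent observations from $\P$, with empirical mean $\E_n$. At time $t$, let $\cR_t:=\{i:X_i\ge t\}$ be the risk set, $\xi_i:=\delta N_i(t)$ the failure indicators, and $d_t:=\sum_i\xi_i$. The exact log partial likelihood is $\ell_n:=\sum_t\ell_n^t$, where
\[
\ell_n^t(\beta):=\sum_{i\in\cR_t}\xi_i\,\beta^\top L_i-\log\sum_{D\subseteq\cR_t:\,|D|=d_t}\ \prod_{i\in D}e^{\beta^\top L_i}.
\]
Each $\ell_n^t$ is concave, and it vanishes unless a failure is observed at $t$. The Cox estimator $\widehat\beta_n$ maximizes $\ell_n$.

A \emph{rejective sample} of size $d$ with weights $w_i>0$ is a random set $D$ of size $d$, chosen with probability proportional to $\prod_{i\in D}w_i$. Differentiating gives
\begin{equation}
\nabla\ell_n^t(\beta)=\sum_{i\in\cR_t}L_i(\xi_i-\pi_i),\qquad \sum_{i\in\cR_t}(\xi_i-\pi_i)=0,
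\label{eq:score}
\end{equation}
where $\pi_i$ is the probability that $i$ belongs to a rejective sample of size $d_t$ from $\cR_t$ with weights $e^{\beta^\top L_i}$. By the second equation, subtracting a common vector from the $L_i$ in the first does not change the score.

\section{The efficiency bound}
\label{sec:bound}

This section states the bound that the estimator will attain. By \eqref{eq:finite}, for $A$-almost every $t$ we may center the covariates as
\[
Z(t):=L-m(t),\qquad m(t):=\frac{\E\{v(t)L\}}{\E\{v(t)\}};
\]
elsewhere put $m:=0$. Then $\E(vZ)=0$ and $\E(v|Z|^2)\le\E(v|L|^2)$ for $A$-almost every $t$. Baer's efficient score and its variance are
\[
\Seff:=\int Z\,\d M,\qquad \I:=\E(\Seff\Seff^\top)=\int\E(vZZ^\top)\,\d A .
\]

By a \emph{submodel} we mean a path $s\mapsto\P_s\in\M$ through $\P$ that is differentiable in quadratic mean at $s=0$ and whose parameters satisfy
\[
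\beta_s=\beta_0+sh+o(s),\qquad \log(\d A_s/\d A)=s\alpha+o(s)\ \text{ uniformly in }t,
\]
for some $h\in\R^p$ and some bounded function $\alpha$. The covariate distribution and the censoring may vary along the path in any way. The efficient influence function is the $\varphi$ with coordinates in the closed linear span of the scores such that $\E(\varphi g)=h$ for every submodel with score $g$ \citep[Section 25.3]{vaart1998}.

\begin{thm}[\citealp{baer2026}, Theorem 2]
\label{thm:bound}
If $\P\in\M$ and $\I$ is invertible, then the efficient influence function for the coefficient is $\I^{-1}\Seff$.
\end{thm}

\noindent Appendix~\ref{app:bound} checks the two defining properties directly. It needs neither a censoring martingale nor a description of the whole nuisance tangent space.

\section{Efficient estimation}
\label{sec:est}

We first state the main theorem and then the two results from which it follows.

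\subsection{The Cox estimator}

\begin{thm}
\label{thm:main}
Suppose that $\P\in\M$ and $\I$ is invertible. With probability tending to one, $\ell_n$ has a unique maximizer $\widehat\beta_n$, and
\[
\sqrt n\,(\widehat\beta_n-\beta_0)=\sqrt n\,\E_n(\I^{-1}\Seff)+o_\P(1).
\]
In particular, $\widehat\beta_n$ is consistent, asymptotically normal and efficient.
\end{thm}

This contains Theorem~3 of \citet{baer2026}. Finite variance is part of his definition of $\M$, and his conclusion involves $\I^{-1}$. He also assumes that $\J$ is finite and imposes technical conditions listed in a supplement. We have not consulted that supplement, and we assume nothing from it. In particular, the covariates need not be bounded or have exponential moments, and $\P(X\ge\tau)$ may be zero.

\subsection{The exact score is almost a logistic score}

\begin{lem}
\label{lem:key}
Let $\pi_1,\dots,\pi_r$ be the inclusion probabilities of a rejective sample of size $d\in\{1,\dots,r\}$ with weights $w_1,\dots,w_r>0$. There are $\theta>0$ and $\epsilon_1,\dots,\epsilon_r\ge0$ with $\sum_i\epsilon_i=1$ such that
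\[
\pi_i=(1+\epsilon_i)\,\frac{\theta w_i}{1+\theta w_i}.
\qquad\text{Hence}\qquad
\sum_{i=1}^r\left|\pi_i-\frac{\theta w_i}{1+\theta w_i}\right|\le1 .
\]
\end{lem}

The total error is at most one, whatever the size of the risk set, while the score fluctuates on the scale $\sqrt n$. Logistic approximation of inclusion probabilities goes back to \citet{hajek1964}. The proof of the lemma combines two known facts, and we prove both. One is a recursion in the sample size that is used to compute inclusion probabilities \citep{chen1994,tille2006}. The other is that they increase with the sample size \citep[see, e.g.,][Lemma 5]{ruetz2022}.

\subsection{A quadratic expansion}

\begin{prop}
\label{prop:quad}
If $\P\in\M$, then for each $h\in\R^p$,
\[
\ell_n(\beta_0+h/\sqrt n)-\ell_n(\beta_0)=\sqrt n\,h^\top\E_n\Seff-\tfrac12h^\top\I h+o_\P(1).
\]
\end{prop}

Every term is additive over time, so the proof treats separately one mass point, the continuous part, and a remainder of mass points carrying little information. The last step is not needed when $\J$ is finite. Concavity then gives Theorem~\ref{thm:main} in the manner of \citet{hjort1993}, with no preliminary proof of consistency.

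The argument also covers the faster estimator proposed by Baer. At each time with two or more failures, it replaces $\pi_i$ in \eqref{eq:score} by $\sigma(a+\beta^\top L_i)$, with the intercept $a$ chosen so that these probabilities sum to $d_t$. It then sets the total score to zero.

\begin{cor}[cf.\ \citealp{baer2026}, Corollary 2]
\label{cor:profile}
If $\P\in\M$, $\I$ is invertible and $\J$ is finite, then this estimator also has influence function $\I^{-1}\Seff$.
\end{cor}

\section{Discussion}

A Taylor expansion of the exact score at a mass point produces double and triple sums of correlations, each of which must be estimated precisely. The proof here first replaces the score by a logistic score and expands afterwards, so that only sums of independent terms appear.

We do not study the Hessian of $\ell_n$ at the mass points, and inference does not require it. The expansion in Proposition~\ref{prop:quad} is uniform on compact sets, as shown in Appendix~\ref{app:main}. Hence $2\{\ell_n(\widehat\beta_n)-\ell_n(\beta_0)\}$ converges in distribution to $\chi^2_p$, and $2\{\ell_n(\widehat\beta_n)-\ell_n(\widehat\beta_n+h/\sqrt n)\}$ consistently estimates $h^\top\I h$.

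\appendix

\section{Standard tools}
\label{app:tools}

Besides the law of large numbers and the central limit theorem for i.i.d.\ variables, the expansion in Theorem~\ref{thm:main} uses the following three facts.

\paragraph{Martingale moments} \citep[Chapter II]{andersen1993}. Let $\F_t$ be generated by all the covariates and by the failures and censorings up to time $t$. For predictable processes $H\ge0$ and $H_1,\dots,H_n$,
\begin{equation}
\E\int H\,\d N_i=\E\int HY_i\,\d\Lambda(\cdot;L_i),\qquad
\E\Bigl(\sum_i\int H_i\,\d M_i\Bigr)^2=\sum_i\E\int H_i^2v_i\,\d A .
\label{eq:mart}
\end{equation}
The second identity holds when its right side is finite, and the integrals $\int H_i\,\d M_i$ then have mean zero.

\paragraph{Dominated convergence} \citep{pratt1960}. If $0\le f_n\le g_n$, if $f_n\to f$ and $g_n\to g$ almost everywhere, and if $\int g_n\to\int g<\infty$, then $\int f_n\to\int f$.

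\paragraph{The concavity lemma} (\citealp[Theorem II.1]{andersen1982}; \citealp{pollard1991}). If random concave functions on $\R^p$ converge in probability at each point to a finite nonrandom function, then they converge in probability uniformly on compact sets.

\section{Proof of the efficiency bound}
\label{app:bound}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $\cH$ be the $L_2$ space of functions $f(t,l)$ with inner product $\langle f_1,f_2\rangle:=\int\E(vf_1f_2)\,\d A$. By \eqref{eq:mart}, $f\mapsto\int f\,\d M$ is an isometry from $\cH$ into $L_2(\P)$. Given $h$ and $\alpha$, put $\phi(t,l):=h^\top l+\alpha(t)$.

\emph{The derivative condition.} Take a submodel with score $g$. Let $f$ be bounded and supported on $(0,t_0]\times\{|l|\le K\}$ for some $t_0\in\T$ and $K<\infty$. Then $F:=\int f\,\d M$ is a bounded function of the data, so differentiability in quadratic mean gives $\E_sF=s\,\E(Fg)+o(s)$. On the other hand, \eqref{eq:hazard} gives $\d\Lambda_s/\d\Lambda=1+s(1-\delta\Lambda)\phi+o(s)$ uniformly on the support of $f$. Since $\P_s\to\P$ in total variation,
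\[
\E_sF=\E_s\int fY\,(\d\Lambda_s-\d\Lambda)=s\langle f,\phi\rangle+o(s).
\]
Thus $\E(g\int f\,\d M)=\langle f,\phi\rangle$ for these $f$, and by density for all $f\in\cH$. Take $f$ to be each coordinate of $Z$. As $\E(vZ)=0$, we obtain $\E(\Seff\,g)=\I h$.

\emph{Membership in the tangent space.} Realize $\P$ by failure and censoring times that are independent given $L$, as is always possible. Keep the law of $L$ and the conditional law of censoring, and give the failure time the hazard $\Lambda_s$ in \eqref{eq:hazard} with parameters $\beta_0+sh$ and $e^{s\alpha}\d A$. Comparing the two hazards and the two survival functions shows that the resulting $\P_s\in\M$ has density $\rho_s$ with respect to $\P$, where
\[
\log\rho_s=s\Delta\phi(X,L)-\int_{(0,X]\setminus\J}(e^{s\phi}-1)\,\d\Lambda-\sum_{t\in\J,\ t\le X}\log\{1+(e^{s\phi}-1)\,\delta\Lambda\}.
\]
For each observation, $\phi$ is bounded in $t$ and $\Lambda(X;L)<\infty$. So $\log\rho_s$ is continuously differentiable in $s$, with derivative $\int\phi\,(\d N-Y\d\Lambda_s)$. By \eqref{eq:mart} under $\P_s$, the Fisher information is
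\[
\E\bigl[\rho_s\,\Delta\,\phi(X,L)^2\{1-\delta\Lambda_s(X;L)\}\bigr].
\]
This is continuous in $s$ by dominated convergence, because the bound $\rho_s(|h||L|+\sup|\alpha|)^2$ has constant finite mean. A path with continuously differentiable root density and finite continuous Fisher information is differentiable in quadratic mean \citep[Lemma 7.6]{vaart1998}. Hence $\int(h^\top L+\alpha)\,\d M$ is a score. Let $\alpha$ run through truncations of $-h^\top m\in\cH$. By the isometry, these scores converge to $h^\top\Seff$.
\end{proof}

\section{Proofs for efficient estimation}
\label{app:est}

\subsection{The logistic approximation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $e_k$ be the $k$th elementary symmetric polynomial in the weights, and $e_k^{(i)}$ the same with $w_i$ omitted; degree zero gives $1$ and impossible degrees give $0$. For sample size $k$, the inclusion probabilities satisfy $\pi_i(k)=w_ie^{(i)}_{k-1}/e_k$ and $1-\pi_i(k)=e^{(i)}_k/e_k$. With $\theta:=e_{d-1}/e_d$ and $\epsilon_i:=\pi_i(d)-\pi_i(d-1)$, it follows that
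\[
\pi_i(d)=\theta w_i\{1-\pi_i(d-1)\}=\theta w_i\{1+\epsilon_i-\pi_i(d)\}.
\]
Solving for $\pi_i(d)$ gives the identity, and $\sum_i\epsilon_i=d-(d-1)=1$. Finally,
\[
\epsilon_i=\frac{w_i}{e_de_{d-1}}\Bigl\{\bigl(e^{(i)}_{d-1}\bigr)^2-e^{(i)}_{d-2}\,e^{(i)}_{d}\Bigr\}\ge0 .
\]
This is a weak form of Newton's inequality: a monomial in which exactly $2j$ variables have exponent one appears $\binom{2j}{j}$ times in the square and $\binom{2j}{j-1}$ times in the product.
\end{proof}

\subsection{The quadratic expansion}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Fix $h$. For a set of times $B$, define $\ell_n^B$, $S^B$ and $\I^B$ by restricting the sum or integral in $\ell_n$, $\Seff$ and $\I$ to $B$. The remainder
\[
R_n^B:=\ell_n^B(\beta_0+h/\sqrt n)-\ell_n^B(\beta_0)-\sqrt n\,h^\top\E_nS^B+\tfrac12h^\top\I^Bh
\]
is additive in $B$, and we must show that $R_n^\T=o_\P(1)$. Since $\E|L|^2<\infty$, we have $\max_i|L_i|=o_\P(\sqrt n)$. In particular, $\eta_n:=\max_i|h^\top L_i|/\sqrt n=o_\P(1)$.

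\medskip\noindent\emph{Step 1: one mass point.}
Fix $t\in\J$ and write $Z_i=Z_i(t)$. In the notation of Example~\ref{ex:disc},
\[
S^t=Y(t)Z\{\xi-\sigma(\gamma)\},\qquad \E u>0,\qquad \E(uZ)=0,\qquad \E(uZZ^\top)=\I^t .
\]
Let $b:=sh/\sqrt n$ with $s\in[0,1]$, and for real $c$ put $x_i:=c+b^\top Z_i$. Uniformly in $s$ and in $|c|\le n^{-1/4}$, we have $\max_i|x_i|=o_\P(1)$. Because $|(\log\sigma')'|\le1$, the mean value theorem gives
\[
\sigma(\gamma_i+x_i)-\sigma(\gamma_i)=u_ix_i\{1+o_\P(1)\},
\]
also uniformly in $i\in\cR_t$. The law of large numbers and $\sum_{i\in\cR_t}\{\xi_i-\sigma(\gamma_i)\}=O_\P(\sqrt n)$ now give, with the same uniformity,
\begin{align}
\sum_{i\in\cR_t}\{\xi_i-\sigma(\gamma_i+x_i)\}&=-nc\,\{\E u+o_\P(1)\}+O_\P(\sqrt n),\label{eq:count}\\
\sum_{i\in\cR_t}Z_i\{\xi_i-\sigma(\gamma_i+x_i)\}&=n\E_nS^t-n\I^tb+(n|c|+\sqrt n)\,o_\P(1).\label{eq:logistic}
\end{align}

With probability tending to one, $d_t\ge1$. Apply Lemma~\ref{lem:key} with $w_i=e^{(\beta_0+b)^\top L_i}$ and choose $c:=\log\{\theta/\delta A(t)\}+b^\top m(t)$, so that $\theta w_i=e^{\gamma_i+x_i}$. By the lemma and \eqref{eq:score}, for this $c$ the left side of \eqref{eq:count} is at most one in absolute value, and the left side of \eqref{eq:logistic} is within $\max_i|Z_i|=o_\P(\sqrt n)$ of $\nabla\ell_n^t(\beta_0+b)$.

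The left side of \eqref{eq:count} is decreasing in $c$ on all of $\R$, and at $\pm n^{-1/4}$ it equals $\mp n^{3/4}\{\E u+o_\P(1)\}$. So with probability tending to one the chosen $c$ lies between these two points for every $s$. Then \eqref{eq:count} gives $c=O_\P(n^{-1/2})$, and \eqref{eq:logistic} gives
\[
n^{-1/2}\,\nabla\ell_n^t(\beta_0+sh/\sqrt n)=\sqrt n\,\E_nS^t-s\,\I^th+o_\P(1),
\]
both uniformly in $s$. Multiplying by $h^\top$ and integrating over $s\in[0,1]$ yields $R_n^t=o_\P(1)$.

\medskip\noindent\emph{Step 2: the continuous part.}
Let $B:=\T\setminus\J$. Here there are no ties, and we follow the martingale argument of \citet{andersen1982}, with dominated convergence in place of their uniformity conditions. At each time define, with $0/0:=0$,
\[
\bar Z_n:=\frac{\E_n(vZ)}{\E_nv},\qquad
V_n:=\frac{\E_n(vZZ^\top)}{\E_nv}-\bar Z_n\bar Z_n^\top,\qquad
V:=\frac{\E(vZZ^\top)}{\E v}.
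\]
By Example~\ref{ex:cont} and $\sum_iv_i(Z_i-\bar Z_n)=0$,
\begin{align*}
\nabla\ell_n^B(\beta_0)&=\sum_i\int_B(Z_i-\bar Z_n)\,\d N_i=n\E_nS^B-\sum_i\int_B\bar Z_n\,\d M_i,\\
-\nabla^2\ell_n^B(\beta_0)&=\sum_i\int_BV_n\,\d N_i .
\end{align*}
Write $|\cdot|$ also for the operator norm. By \eqref{eq:mart},
\[
\frac1n\E\Bigl|\sum_i\int_B\bar Z_n\,\d M_i\Bigr|^2+\frac1n\E\sum_i\int_B|V_n-V|\,\d N_i
=\int_B\E\bigl\{(|\bar Z_n|^2+|V_n-V|)\,\E_nv\bigr\}\,\d A .
\]
For $A$-almost every $t$, the quantity in braces tends to zero almost surely, by the strong law. Since $|V_n|\le\operatorname{tr}V_n$, it is at most $\E_n\{v(|Z|^2+|V|)\}$. This bound converges almost surely to its mean, which does not depend on $n$ and has $A$-integral at most $2\operatorname{tr}\I$. By dominated convergence the last display tends to zero. Also $\E_n\int_BV\,\d N\to\int_BV\,\E v\,\d A=\I^B$ by the law of large numbers. Therefore
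\[
n^{-1/2}\,\nabla\ell_n^B(\beta_0)=\sqrt n\,\E_nS^B+o_\P(1),\qquad -n^{-1}\nabla^2\ell_n^B(\beta_0)=\I^B+o_\P(1).
\]

Each failure contributes to $-h^\top\nabla^2\ell_n^B(\beta)h$ the variance $\min_a\sum_i\pi_i(h^\top L_i-a)^2$, where $\pi_i\propto e^{\beta^\top L_i}$ on the risk set. As $\beta$ moves from $\beta_0$ to $\beta_0+h/\sqrt n$, every $\pi_i$ changes by a factor between $e^{-2\eta_n}$ and $e^{2\eta_n}$, and hence so does this variance. Taylor's theorem gives $R_n^B=o_\P(1)$. If $\J$ is finite, the proof is complete.

\medskip\noindent\emph{Step 3: infinitely many mass points.}
Let $B\subseteq\J$, $\kappa:=(h^\top\I^Bh)^{1/2}$ and $b:=h/\sqrt n$. For $t\in B$, let $z_i$ be $b^\top L_i$ minus its $u_i$-weighted average over $\cR_t$, and put $W_t:=\sum_{i\in\cR_t}z_i\{\xi_i-\sigma(\gamma_i)\}$. Given $\F_{t-}$, the summands are independent and centered. Moreover $|z_i|\le2\eta_n$ and
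\[
\E W_t^2=\E\sum_iu_iz_i^2\le\E\sum_iu_i(b^\top Z_i)^2=h^\top\I^th .
\]
Let $\G_t$ be generated by $\F_{t-}$ and $d_t$. Given $\G_t$, the failures at $t$ form a rejective sample with weights $e^{\beta_0^\top L_i}$, so
\[
\ell_n^t(\beta_0+b)-\ell_n^t(\beta_0)=W_t-\log\E(e^{W_t}\mid\G_t)=U_t-K_t,
\]
where $U_t:=W_t-\E(W_t\mid\G_t)$ and $K_t:=\log\E(e^{W_t}\mid\G_t)-\E(W_t\mid\G_t)\ge0$. Both vanish when $d_t=0$.

Each $U_t$ is $\F_t$-measurable and centered given $\F_{t-}$. The $U_t$ are therefore orthogonal, and $\E(\sum_{t\in B}U_t)^2\le\kappa^2$. On the $\F_0$-measurable event $\{\eta_n\le1/2\}$, Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
\E(K_t\mid\F_{t-})\le\log\E(e^{W_t}\mid\F_{t-})\le\sum_iu_iz_i^2 .
\]
Since $\sqrt n\,h^\top\E_nS^B$ has mean zero and variance $\kappa^2$, we conclude that for every $n$,
\[
\E\{|R_n^B|\,I(\eta_n\le1/2)\}\le2\kappa+\tfrac32\kappa^2 .
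\]
As $\sum_{t\in\J}h^\top\I^th<\infty$, we can make $\kappa$ arbitrarily small with $\J\setminus B$ finite. Steps 1 and 2 then give $R_n^{\T\setminus B}=o_\P(1)$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{The estimators}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Q_n(h):=\ell_n(\beta_0+h/\sqrt n)-\ell_n(\beta_0)$ and $h_n:=\sqrt n\,\E_n(\I^{-1}\Seff)=O_\P(1)$. By Proposition~\ref{prop:quad} and the concavity lemma, $Q_n(h)-h^\top\I h_n\to-\frac12h^\top\I h$ in probability, uniformly on compact sets. Hence for each $\varepsilon>0$,
\[
\sup_{|k|=\varepsilon}\{Q_n(h_n+k)-Q_n(h_n)\}=-\tfrac12\min_{|k|=\varepsilon}k^\top\I k+o_\P(1),
\]
which is negative with probability tending to one. On that event, concavity implies that $Q_n$ attains its maximum and that every maximizer is within $\varepsilon$ of $h_n$. The maximizer is unique, because the analytic function $Q_n$ would otherwise be constant on a segment, and so on a whole line, of maximizers. Thus $\sqrt n(\widehat\beta_n-\beta_0)=h_n+o_\P(1)$. Asymptotic normality follows from the central limit theorem, and efficiency from Theorem~\ref{thm:bound}.
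\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
With probability tending to one, $2\le d_t<|\cR_t|$ for all $t\in\J$. For each such $t$, replace $\ell_n^t$ by the logistic log likelihood of the risk set, maximized over its intercept. The resulting criterion is concave, and its gradient is Baer's estimating function. Step 1 used only that the $\pi_i$ sum to $d_t$ and are within total distance one of logistic probabilities, which now holds trivially. So Proposition~\ref{prop:quad} holds for this criterion, and the preceding argument locates its maximizers.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andersen et~al.(1993)]{andersen1993}
Andersen, P.~K., Borgan, \O., Gill, R.~D., and Keiding, N. (1993).
\emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Andersen and Gill(1982)]{andersen1982}
Andersen, P.~K. and Gill, R.~D. (1982).
Cox's regression model for counting processes: a large sample study.
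\emph{Annals of Statistics}, 10, 1100--1120.

\bibitem[Arratia et~al.(2005)]{arratia2005}
Arratia, R., Goldstein, L., and Langholz, B. (2005).
Local central limit theorems, the high-order correlations of rejective sampling and logistic likelihood asymptotics.
\emph{Annals of Statistics}, 33, 871--914.

\bibitem[Baer(2026)]{baer2026}
Baer, B.~R. (2026).
Semiparametric efficient estimation of the Cox regression coefficient when there can be ties.
arXiv:2608.11399.

\bibitem[Begun et~al.(1983)]{begun1983}
Begun, J.~M., Hall, W.~J., Huang, W.-M., and Wellner, J.~A. (1983).
Information and asymptotic efficiency in parametric--nonparametric models.
\emph{Annals of Statistics}, 11, 432--452.

\bibitem[Chen et~al.(1994)]{chen1994}
Chen, X.-H., Dempster, A.~P., and Liu, J.~S. (1994).
Weighted finite population sampling to maximize entropy.
\emph{Biometrika}, 81, 457--469.

\bibitem[Cox(1972)]{cox1972}
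Cox, D.~R. (1972).
Regression models and life-tables (with discussion).
\emph{Journal of the Royal Statistical Society, Series B}, 34, 187--220.

\bibitem[H\'ajek(1964)]{hajek1964}
H\'ajek, J. (1964).
Asymptotic theory of rejective sampling with varying probabilities from a finite population.
\emph{Annals of Mathematical Statistics}, 35, 1491--1523.

\bibitem[He and Yan(2027)]{he2027}
He, E. and Yan, Z. (2027).
How much is lost by conditioning on the number of events?
arXiv:2612.40759.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
Research report, available as arXiv:1107.3806.

\bibitem[Pollard(1991)]{pollard1991}
Pollard, D. (1991).
Asymptotics for least absolute deviation regression estimators.
\emph{Econometric Theory}, 7, 186--199.

\bibitem[Pratt(1960)]{pratt1960}
Pratt, J.~W. (1960).
On interchanging limits and integrals.
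\emph{Annals of Mathematical Statistics}, 31, 74--77.

\bibitem[Ruetz and Schnass(2022)]{ruetz2022}
Ruetz, S. and Schnass, K. (2022).
Bounds for matrices of inclusion probabilities in rejective sampling.
arXiv:2212.09391.

\bibitem[Till\'e(2006)]{tille2006}
Till\'e, Y. (2006).
\emph{Sampling Algorithms}. Springer.

\bibitem[Tsiatis(1981)]{tsiatis1981}
Tsiatis, A.~A. (1981).
A large sample study of Cox's regression model.
\emph{Annals of Statistics}, 9, 93--108.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
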